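# Principal-Agent Problems without a Hidden State: Hardness and One-Sided Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan, Majumdar, Mandal and Radanovic approximate optimal commitments in stochastic principal-agent problems under *hindsight observability*, which reveals two things after every step: the state, and the players' private records. The assumption is motivated by the difficulty of planning with a hidden state. We ask whether the records need to be revealed if the state is public anyway.

We show that they do, even when there is only one state. In a sequence of independent one-shot games with private feedback, approximating the principal's optimal value is EXP-complete, as hard as in the unrestricted model. This holds with inverse-polynomial slack in both the objective and the incentive constraints, so it rules out a fully polynomial approximation scheme unconditionally. With exact incentive constraints and horizon $H$, it holds for additive error $H^{1-c}$, for every $c>0$. The reduction stores a hidden computation in the players' own memories, and protects it with a bet that each player expects to win. On the positive side, when the state is public, revealing either player's records to the other suffices for efficient approximation.

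## 1 Introduction

In many long-term relationships, the environment is public and the parties' knowledge of each other's conduct is private. An employer forms an impression of a worker's effort and may keep it to herself. The worker knows what he did, but not what she saw. Neither piece of information affects tomorrow's tasks. It matters only because the employer may let future rewards depend on it.

Gan et al. (2023) introduced a general model of such interactions, in which a committed principal and a far-sighted agent communicate and act in a partially observable Markov decision process (POMDP). The model inherits PSPACE-hardness from POMDPs. To obtain an efficient algorithm, they assume that the state and the whole interaction become common knowledge after each step. The future can then be summarized by two-dimensional *inducible value sets*.

This assumption removes more than its motivation calls for. In a POMDP it is enough to reveal the state, as in the original notion of hindsight observability (Lee et al., 2023). This suggests the following question.

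*If the state is public, is hindsight still needed?*

The usual sources of hardness are absent here. Consider a single state, so that the players face a fixed sequence of one-shot games. With identical interests, they play the best joint action in each step. With opposed interests, the value is a sum of matrix-game values. In both cases the private records can be ignored. Any hardness must come from the principal's use of her records to provide incentives.

### 1.1 Our Results

Our main result is that the single-state problem is EXP-complete (Theorem 6). It is EXP-hard to distinguish the following cases, for an inverse-polynomial $\epsilon$:

- an exactly incentive compatible (IC) policy gives the principal her maximum reward in every step;
- every $\epsilon$-IC policy falls short of this total by at least $\epsilon$.

The general model is solvable in exponential time, so removing the state does not lower the complexity class. Since $\mathrm P\ne\mathrm{EXP}$, no algorithm approximates the value in time polynomial in the instance size and $1/\epsilon$. In particular, no efficiently computable replacement for the inducible value sets can do so. For exact IC, the gap can be raised to $H^{1-c}$ (Corollary 7).

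We complement this with an algorithm. When the state is public, it suffices that one player's records are shown to the other, in either direction. An $\epsilon$-IC policy worth at least the optimal value can then be computed in polynomial time (Theorem 8). Thus, of the four ways to disclose or withhold the two players' records, three are tractable and the fourth is EXP-complete.

### 1.2 Related Work

The closest lower bounds are the PSPACE-hardness of Gan et al. (2023) and the inapproximability of dynamic mechanism design shown by Zhang and Conitzer (2021). Both use a state that stays hidden from one of the players, as do the lower bounds of Liu and Zhang (2023) for games with information sharing. When the history is public, efficient algorithms are known for persuasion (Bernasconi et al., 2023), turn-taking games (Zhang et al., 2023), and a constant number of agents (Gan and Majumdar, 2025). The last work also proves hardness for exact incentive constraints, which it overcomes by relaxing them. Our lower bound survives this relaxation. To our knowledge, no hardness result was known for this model with a single state.

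In economics, our hard instances are problems of *private monitoring*. Abreu et al. (1991) showed that withholding information can strengthen incentives, and Fuchs (2007) studied this effect in repeated moral hazard. The recursive methods of Spear and Srivastava (1987) and Abreu et al. (1990) do not carry over directly to private monitoring (Kandori, 2002). Our result shows that the difficulty is computationally inherent, already with one agent and full commitment. Our positive result is a modest adaptation of those recursive methods and of the value sets of Gan et al. (2023).

The reduction combines several known tools. We start from the refereed games of Feige and Kilian (1997). Keeping a trusted party's memory in authenticated secret shares is standard in secure computation (Goldreich, 2004), and we use the code of Cramer et al. (2008). Our chain of overlapping information cells follows the electronic mail game (Rubinstein, 1989). That such chains can imitate disagreement under a common prior is an idea found in Lipman (2003). Finally, we use Chow's (1961) argument that a threshold function is determined by its first-order correlations.

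## 2 Preliminaries

A principal ($\mathsf P$) and an agent ($\mathsf A$) interact for $H$ steps. Step $h$ begins in a publicly known state $s\in S$ and has four stages.

1. **Observation:** Nature draws a fresh parameter $\theta\sim p_h(\cdot\mid s)$. The players privately see functions $\omega^{\mathsf P}$ and $\omega^{\mathsf A}$ of $\theta$.
2. **Communication:** The agent reports $\tilde\omega^{\mathsf A}$. The principal draws $\mathbf a=(a^{\mathsf P},a^{\mathsf A})$ and recommends $a^{\mathsf A}$.
3. **Action:** She performs $a^{\mathsf P}$, and he performs some $\tilde a^{\mathsf A}$.
4. **Feedback and next state:** Nature draws $(y^{\mathsf P},y^{\mathsf A},s')\sim p_h(\cdot\mid s,\theta,a^{\mathsf P},\tilde a^{\mathsf A})$. Each player sees $s'$ and their own feedback. The agent reports $\tilde y^{\mathsf A}$.

The rewards $r_h^{\mathsf P},r_h^{\mathsf A}\in[0,1]$ are functions of $(s,\theta,a^{\mathsf P},\tilde a^{\mathsf A})$. As in Gan et al. (2023), they are not additional observations. The initial state is fixed. All sets are finite and may depend on $h$, and all tables are given explicitly with rational entries.

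An instance is *stateless* if $|S|=1$ and $\theta$ is constant. Treating feedback as the next step's observation turns it into an instance of the model of Gan et al. (2023) with a single state.

### 2.1 Forms of Hindsight

A player's *record* of a step consists of everything that player saw, said or did in its four stages. Under *one-sided hindsight*, the record of one fixed player is shown to the other at the end of every step. We include the case where both records are shown. Under *no hindsight*, neither is shown.

### 2.2 Policies and Incentives

The principal commits to a policy $\pi$, which maps her history to a distribution over $\mathbf a$. The agent chooses a plan $\rho$, which maps his history to reports and actions. The plan $\perp$ reports truthfully and follows all recommendations. We write $V^{\mathsf P}(\pi,\rho)$ and $V^{\mathsf A}(\pi,\rho)$ for the expected total rewards.

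**Definition 1 ($\delta$-IC policy).** A policy $\pi$ is $\delta$-IC if $V^{\mathsf A}(\pi,\rho)\le V^{\mathsf A}(\pi,\perp)+\delta$ for all $\rho$. It is IC if this holds with $\delta=0$. We let $V^*_\delta$ be the maximum of $V^{\mathsf P}(\pi,\perp)$ over $\delta$-IC policies, and $V^*=V^*_0$.

By the revelation principle (Myerson, 1986), $V^*$ is the optimal commitment value. The *gap problem* takes an instance, a number $v$, and an integer $1/\epsilon$ in unary. It asks to distinguish $V^*\ge v$ from $V^*_\epsilon\le v-\epsilon$.

## 3 Proving Hardness without a Hidden State

In this section there is no hindsight. We reduce from the following games.

A *refereed game* is given by a randomized circuit, the referee, and an even number $K\ge4$. For $j=1,\dots,K$, the referee privately sends a bit $\mu_j$ to one player and receives a private reply bit. The recipient is the agent for odd $j$ and the principal for even $j$, and $\mu_1=0$. The referee remembers everything and finally outputs a verdict $W\in\{0,1\}$.

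**Lemma 2 (Feige and Kilian, 1997).** For every $L\in\mathrm{EXP}$ there is a polynomial-time map from inputs $I$ to refereed games such that:

- if $I\in L$, the principal has a strategy ensuring $\Pr[W=1]\le1/4$;
- if $I\notin L$, the agent has a strategy ensuring $\Pr[W=0]\le1/4$.

This is the inclusion $\mathrm{EXP}\subseteq\mathrm{RG}$ (see also Gutoski and Wu, 2013, Section 1.3). The form above follows by sending messages bit by bit and padding with dummy bits. We call the strategies in the lemma *winning*.

In our instance, the principal only wants the agent to work, and she can pay him a single bonus at the end. He can deviate by shirking, or by entering a side game that simulates the referee. Deterring shirking will determine her bonus rule almost completely. Given that rule, she will be able to deter entry exactly when she can win the refereed game.

### 3.1 Storing a Referee in the Players' Memories

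A stateless environment cannot hold the referee's memory, so we split it into shares that the players receive and later hand back. An altered share can be detected, but a memoryless environment cannot tell who altered it. A losing player could therefore wreck the computation. We prevent this by attaching a bet to its completion, which *both* players expect to win.

**Worlds and the bet.** A *world* $k$ is drawn uniformly from $\{1,\dots,K\}$. Each player learns only the *cell* containing it:

$$\text{agent: }\{1,2\},\{3,4\},\dots,\{K-1,K\};\qquad \text{principal: }\{2,3\},\dots,\{K-2,K-1\},\{K\}.$$

In world 1, the principal is not told that the side game has begun. The bet pays the agent

$$b(k,W)=(-1)^{k+1}(K+1-k)+\mathbf 1[k=K]\,W .$$

The first term sums to $+1$ over each cell of the agent and to $-1$ over each cell of the principal. Also $|b|\le K$.

The players must remain unsure of the world while they interact. Hence, in world $k$, message $j$ is delivered as $\mu_j\mathbf 1[j\le k]$. The full refereed game is played only in world $K$.

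**The program.** Write this process as a straight-line program with $n$ steps, where $2K+2\le n\le\operatorname{poly}(|I|)$. Values travel on *wires*. Each wire is written once and read at most once, in a later step.

- Step 1 draws $k$.
- Every step $t<n$ writes $k$ on a new *world wire*, which step $t+1$ reads.
- Every step $1<t<n$ also performs one operation of the referee. It delivers a message, writes a reply on a wire, or applies a possibly random gate with at most two input and two output wires.
- Step $n$ also reads $W$.

**Shares.** Fix a prime $q\in[400n^3,800n^3]$. A *codeword* for $v\in\mathbb F_q$ is a vector $C(v,r)=(v,r,r^3+vr)$. To *share* $v$, draw $r\in\mathbb F_q$ uniformly and give the players uniformly random vectors in $\mathbb F_q^3$ with sum $C(v,r)$.

**Actions and feedback.** In each step $t\le n$, the agent can *work*, *shirk* or *play*. The principal can *watch* or, if $t\ge2$, *play*. A play action specifies a share for every wire read in step $t$, and a reply bit if one is due from that player. An agent who does not play receives blank feedback.

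If the agent plays in step 1, then $k$ is drawn and shared, and he receives his cell and his share. If $k\ge2$, the principal is *alerted*: she receives her cell and her share.

A step $t\ge2$ is *executed* if both players play and, for each wire read, the submitted shares sum to a codeword of a legal value. The instruction is then applied to these values, its outputs are freshly shared, and its message, if any, is delivered. Otherwise the step is *void*. In a void step, each player who plays receives independent uniform shares, and the message $0$ if one is due. Nobody is told whether a step was executed.

A step is *watched* if the principal watches and is not alerted in that step. Her feedback is then a *tag*, defined in Section 3.2. For now we need one property: if the agent plays, the tag reveals his action and feedback with probability $\beta$, and is $0$ otherwise.

A player is *faithful* in a run if they play in every step where they can, and submit every share exactly as received. A *loyal* player is always faithful, computes replies by a fixed strategy of the refereed game, and ignores all other information, including the cell. A loyal agent also reports blank feedback and works in step $n+1$ below. A loyal principal always recommends work.

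For a run in which the agent plays in step 1, define

$$Z=\begin{cases}K&\text{if }k=1\text{ and the agent is faithful},\\ b(k,W)&\text{if }k\ge2\text{ and both players are faithful},\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.** Suppose that the agent plays in step 1.

(a) Fix a world $k\ge2$ and let one player be loyal. The probability that step $n$ is executed although the other player is not faithful is at most $n(2/q+\beta)$.

(b) Let $I\in L$. Suppose that the principal always recommends work, watches throughout if not alerted, and is loyal with a winning strategy if alerted. Then $\mathbb E Z\le\frac12+\frac1{4K}$ for every plan of the agent.

(c) Let $I\notin L$, and let the agent be loyal with a winning strategy. Then $\mathbb E Z\ge\frac12+\frac3{4K}$ for every policy.

### 3.2 Forcing the Bonus Rule

Under a common prior, no bet can look favorable to both sides in every world. Here the exception is world 1, where the principal loses and takes no part in the computation. She must be made to check the agent's faithfulness and pay him through her ordinary bonus rule.

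**Traces.** Let $X_t$ be the set of (action, feedback) pairs of an agent who plays in step $t$. Identify the disjoint union of these sets with $\{1,\dots,N\}$. Each step touches at most six wires, so $N=\operatorname{poly}(n)$. The agent's *trace* $x=(x_1,\dots,x_n)$ lists these pairs, with $x_t=0$ if he does not play.

For $t<t'$, $i\in X_t$ and $i'\in X_{t'}$, set $J(i,i')=1$ if $i$ and $i'$ contain the same share for every wire written in step $t$ and read in step $t'$. Set $J=0$ otherwise, and also whenever an argument is $0$. With $\ell(x)$ the number of nonzero entries of $x$, define

$$Q(x)=(K+1)\sum_{t<t'}J(x_t,x_{t'})-c_0\,\ell(x),\qquad c_0=\frac{(K+1)(n-1)}2-\frac Kn .$$

If $x\ne0$ is not faithful, then $\sum J-\ell(n-1)/2\le-1$. Indeed, for $\ell<n$ the left side is at most $-\ell(n-\ell)/2$, and for $\ell=n$ some pair disagrees. Hence

$$Q(x)=K\ \text{ for faithful }x,\qquad Q(x)\le-1\ \text{ for every other }x\ne0.\tag{1}$$

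**Parameters.** Put $H=n+2$, $D=7N^3$, $B=2D^2$, $\bar v=1-1/D$, and

$$\beta=\frac1{400n^7D},\qquad \lambda=\frac{\beta^2}{(K+1)D},\qquad \tau=\frac{\lambda}{100K},\qquad \alpha=\frac{\tau}{ND},$$

$$\eta=\frac{\alpha^2\tau}{10H^2B^2},\qquad \gamma=HB^2\eta,\qquad \epsilon=\eta^2 .$$

The displayed parameters are all inverse-polynomial in $n$. The bet will be scaled by $\lambda$, and $\tau$ is our unit of error. Direct substitution gives

$$4n^2(n\beta)^3\le\tau,\qquad \lambda Kn(2/q+\beta)\le\tau,\qquad 2HB\eta\le\tau,\qquad 10H\gamma=\alpha^2\tau.\tag{2}$$

**The bonus rule.** Let $w(i)=i+2Ni^2$ for $0\le i\le N$. If $i\ne i'$ or $i=i'=0$, then $i+i'<2N$. The sum $w(i)+w(i')$ therefore determines $i+i'$ and $i^2+i'^2$, and hence $\{i,i'\}$. This is a standard Sidon-set construction.

We can thus define $g(w(i)+w(i'))=J(i,i')$ for $i\in X_t$, $i'\in X_{t'}$, $t<t'$, and $g=0$ elsewhere. In particular, $g(0)=g(w(i))=0$, and $g$ vanishes above $6N^3$. Set

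$$\psi(j)=1-\frac{j+1-g(j)}D\quad(0\le j<D),\qquad \psi(j)=0\quad(j\ge D).$$

Since $g\in\{0,1\}$, the function $\psi$ is non-increasing. Also $\psi(0)=\bar v$ and $\psi(D-1)=0$.

In a watched step $t\le n$, the tag $y_t\in X_t\cup\{0\}$ is drawn as follows. If the agent works, it has the law $\nu_t$ that gives probability $\alpha$ to each element of $X_t$ and the rest to $0$. If he plays, it is $x_t$ with probability $\beta$ and $0$ otherwise.

In step $n+1$, the principal must watch and the agent works or shirks. If he works, she sees $y_{n+1}\in\{0,\dots,D-1\}$ with law $\nu_{n+1}$ given by $\Pr[y_{n+1}>j]=\psi(j)$. In step $H$, she chooses a bonus in $\{0,1\}$. The rule we want to force is

$$f^*(y)=\mathbf 1\Big[y_{n+1}>\sum_{t\le n}w(y_t)\Big].$$

Write $\nu=\nu_1\times\dots\times\nu_{n+1}$. Since $N\alpha\le\tau$, we have $\bar v-\tau\le\mathbb E_\nu f^*\le\bar v$.

**Shirking.** Put $e(j)=j-\frac12$ for $j\ge1$. Choose $e(0)$ so that $d(y)=e(y_{n+1})-\sum_{t\le n}w(y_t)$ has mean zero under $\nu$. We have $\nu_{n+1}(0)=1/D$ and $\mathbb E_\nu\sum w(y_t)\le\tau$, while the values $j\ge1$ contribute between $1/3$ and $D$ to $\mathbb E_\nu e$. Hence $-D^2\le e(0)\le-\frac12$, and

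$$d(y)\ge\tfrac12\ \text{ if }f^*(y)=1,\qquad d(y)\le-\tfrac12\ \text{ if }f^*(y)=0.\tag{3}$$

Centering the summands gives $d(y)=\sum_{t=1}^{n+1}d_t(y_t)$, with $\mathbb E_\nu d_t=0$ and $|d_t|\le B$. If the agent shirks in a watched step $t\le n+1$, then $y_t$ has law $\nu_t(\cdot)(1-\eta d_t(\cdot))$. Let $c_t=\mathbb E_\nu[f^*(y)d_t(y_t)]$. These numbers can be computed in polynomial time by dynamic programming over the partial sums of $w(y_t)$.

**Rewards.** In each step $t\le n+1$, the principal receives $1$ if she watches and the agent works, and $0$ otherwise. She receives $1$ in step $H$. The agent receives the sum of the applicable entries below.

| Event | Reward |
|---|---|
| He shirks in step $t$ | $\eta(c_t-\gamma)$ |
| He plays in a watched step $t$ | $\operatorname{pay}(x_t)=\beta w(x_t)/D-\lambda c_0$ |
| He plays in step 1 (the *entry fee*) | $-\lambda\left(\frac12+\frac1{2K}\right)$ |
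| The principal is alerted | $\bar v$ |
| Step $n$ is executed on values $(k,W)$ | $\lambda\, b(k,W)$ |
| Step $H$ | the bonus |

Set $\operatorname{pay}(0)=0$. We have $0\le\operatorname{pay}\le\beta$. By (2), the shirking rewards total at most $\tau$ in absolute value.

Some entries depend on the random outcome of their step. Replacing them by their expectations given that step's actions changes no value, so this is a stateless instance. It can be built in polynomial time. The agent's rewards lie in $[-1,1]$, and we keep this scale until the final theorem.

The next lemma says that $f^*$ evaluates $Q$ in expectation, although the principal rarely sees any part of the trace.

**Lemma 4.** Suppose that the principal is not alerted, always watches, always recommends work, and pays $f^*(y)$. Conditional on any history of the agent with trace $x$,

$$\Big|\,\mathbb E f^*(y)+\sum_{t\le n}\operatorname{pay}(x_t)-\bar v-\lambda Q(x)\Big|\le3\tau .$$

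It remains to show that she has to use this rule. Given a policy and a vector $y$, feed the policy the entries of $y$ in order, together with blank reports. Let $\operatorname{err}(y)$ be the probability, over its own randomness, that it ever plays or that it pays a bonus other than $f^*(y)$.

**Lemma 5.**

(a) Against the principal of Lemma 4, no plan that only works and shirks does better than always working.

(b) If $\pi$ is $2\epsilon$-IC and $V^{\mathsf P}(\pi,\perp)\ge H-\epsilon$, then $\mathbb E_\nu\operatorname{err}\le\alpha^2\tau/2$, and $V^{\mathsf A}(\pi,\rho)\le\bar v+2\tau$ for every plan $\rho$.

### 3.3 Completing the Reduction

Working is worth about $\bar v$ to the agent. Entering the side game adds about $\lambda(\mathbb EZ-\frac12-\frac1{2K})$, and Lemma 3 ties the sign of this quantity to the winner of the refereed game. This gives our main result.

**Theorem 6.** With no hindsight, the gap problem is EXP-complete. It is EXP-hard even for stateless instances and $v=H$. In particular, it has no polynomial-time algorithm.

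**Corollary 7.** For stateless instances with no hindsight:

(a) For every fixed $c>0$, approximating $V^*$ within additive error $H^{1-c}$ is EXP-hard.

(b) Unless $\mathrm{EXP}=\mathrm{BPP}$, no algorithm executes an $\epsilon$-IC policy of value at least $V^*-\epsilon$ in time polynomial in the instance size and $1/\epsilon$.

## 4 Computing a Policy with One-Sided Hindsight

The reduction needs each player to keep secrets from the other. We now show that disclosure in either direction restores a recursion, for any public state space.

Let $\kappa=\epsilon/(2H)$, and let $U$ be the set of multiples of $\kappa$ in $[0,H]$. A *promise* is a pair $u=(u_-,u_+)\in U^2$. Its entries track the agent's truthful value and his best attainable value.

Let $m$ denote everything the principal sees or does in one step, including anything shown in hindsight. A *one-step rule* consists of distributions $\bar\pi(\mathbf a\mid\omega^{\mathsf P},\tilde\omega^{\mathsf A})$ and a lottery over the next promise $u'$ for each $m$. We represent it by variables $z(m,u')\ge0$ with

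$$\sum_{u'}z(m,u')=\bar\pi(\mathbf a\mid\omega^{\mathsf P},\tilde\omega^{\mathsf A}),$$

where the arguments on the right are those contained in $m$. For each one-step plan $\bar\rho$ of the agent, expectations $\mathbb E_{z,\bar\rho}$ are linear in $z$.

**Dynamic programming.** Set $\Phi_{H+1}(s,(0,0))=0$ and declare all other promises infeasible at step $H+1$. For $h=H,\dots,1$, let $\Phi_h(s,u)$ be the optimum of

$$\begin{aligned}\max_{\bar\pi,z}\quad&\mathbb E_{z,\perp}\big[r_h^{\mathsf P}+\Phi_{h+1}(s',u')\big]\\ \text{subject to}\quad&\mathbb E_{z,\perp}\big[r_h^{\mathsf A}+u'_-\big]\ge u_--\kappa,\\ &\max_{\bar\rho}\ \mathbb E_{z,\bar\rho}\big[r_h^{\mathsf A}+u'_+\big]\le u_++\kappa,\end{aligned}\tag{4}$$

where $z$ is supported on pairs $(s',u')$ that are feasible at step $h+1$. The pair $(s,u)$ is feasible if (4) has a solution.

The policy starts from the feasible promise with $u_-=u_+$ that maximizes $\Phi_1$ at the initial state. It then follows the optimal rules, keeping the current promise in memory.

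**Theorem 8.** Under one-sided hindsight, an $\epsilon$-IC policy $\pi$ with $V^{\mathsf P}(\pi,\perp)\ge V^*$ can be computed and executed in time polynomial in the instance size and $1/\epsilon$. Hence the gap problem is in P.

## 5 Conclusion

Private records alone make stochastic principal-agent problems EXP-complete, and with a public state, disclosing either player's records restores efficient approximation. Our hard instances use stage games that vary with time and have polynomially many actions. It remains open whether the lower bound holds when one stage game is repeated, or when the action and feedback sets have constant size.

## A Omitted Proofs

### A.1 Omitted Proofs in Section 3

**Proof of Lemma 3.** Call the player who is not assumed loyal the *opponent*, and let $F$ be the event that the opponent is faithful.

(a) Let $\Delta\in\mathbb F_q^3$ be nonzero. The vector $C(v,r)+\Delta$ is a codeword exactly when

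$$3\Delta_2r^2+(3\Delta_2^2+\Delta_1)r+\Delta_2^3+(v+\Delta_1)\Delta_2-\Delta_3=0 .$$

The left side is quadratic in $r$ if $\Delta_2\ne0$, linear if $\Delta_2=0\ne\Delta_1$, and a nonzero constant otherwise. So it has at most two roots.

Consider the first step in which the opponent is unfaithful. If the opponent does not play, the step is void. Otherwise the share of some wire is changed by some $\Delta\ne0$. No earlier step was watched, and the loyal player's share of this wire has not yet influenced anything. Given the opponent's history and the wire's value, its randomness $r$ is therefore uniform. The step is executed with probability at most $2/q$.

Next, suppose that a step $t<n$ is void. The loyal player receives a fresh uniform share of the next world wire. The opponent learns nothing about it unless the tag reveals it, which has probability at most $\beta$. If it is not revealed, the two shares submitted in step $t+1$ have a uniform sum, which is a codeword with probability $1/q$. Thus step $t+1$ is executed with conditional probability at most $1/q+\beta$.

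If $F$ fails and step $n$ is executed, then either the first unfaithful step is executed or some void step is followed by an executed one. A union bound proves (a).

For (b) and (c), we first establish two facts.

*Fact 1: $\Pr[F\mid k]$ is the same for both worlds in a two-element cell of the opponent.*

When a value is shared, we may draw the opponent's share first. All the opponent's shares can thus be drawn in advance, independently of the world and of the referee's coins. Fix these shares, the opponent's own coins, and the cell $\{j-1,j\}$. While the opponent is faithful, their replies and their decision to stop being faithful depend only on the messages delivered to them.

Suppose $j\ge3$. Run both worlds with the same coins for the referee and the loyal player. Messages before $j$ are delivered unchanged in both worlds, and the loyal player ignores their cell, so the two runs have the same messages and replies up to that point. By the choice of parities, message $j$ goes to the loyal player. All later messages are $0$ in both worlds. Hence the opponent receives the same messages in both runs while faithful, and $F$ holds in one run exactly when it holds in the other.

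If $j=2$, the opponent is the agent. In world 1 the principal watches throughout, so all his messages are $0$. In world 2 they are also all $0$, since $\mu_1=0$. The same conclusion follows.

*Fact 2: In world $K$, the probability that $F$ holds and the verdict favors the opponent is at most $1/4$.*

Regard the opponent's shares as private coins, and let the opponent reply $0$ from the first unfaithful step onward. This defines a strategy in the refereed game. On $F$, the run coincides with the play of this strategy against the loyal player's winning strategy. Lemma 2 gives the bound.

(b) By Fact 1, the first term of $b$ contributes $\Pr[F\mid k=2i]\le1$ to $\sum_k\mathbb E[Z\mid k]$ from each of the agent's $K/2$ cells $\{2i-1,2i\}$. By Fact 2, the verdict contributes at most $1/4$. Hence $K\,\mathbb EZ\le K/2+1/4$.

(c) World 1 contributes $K$. By Fact 1, each of the principal's $K/2-1$ two-element cells contributes at least $-1$. In world $K$ we have $b=W-1$, so by Fact 2 it contributes at least $-1/4$. Hence $K\,\mathbb EZ\ge K/2+3/4$. ∎

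**Proof of Lemma 4.** Nothing the agent sees depends on the tags. Given his history, $y_1,\dots,y_{n+1}$ are therefore independent, with the laws specified in Section 3.2.

The probability of a nonzero tag in some step $t\le n$ where he does not play is at most $2N\alpha\le\tau$. Shirking in step $n+1$ changes the law of $y_{n+1}$ by at most $\eta B\le\tau$ in total variation. At a cost of $2\tau$, we may thus assume that $y_{n+1}\sim\nu_{n+1}$ and that, for every $t\le n$, the tag $y_t$ equals $x_t$ with probability $\beta$ and $0$ otherwise. The expected bonus is then $\mathbb E\,\psi(\sum_{t\le n}w(y_t))$.

If at most two of these tags are nonzero, the definition of $g$ gives $\psi(\sum w(y_t))=G(y)$, where

$$G(y)=\bar v-\frac1D\sum_{t\le n}w(y_t)+\frac1D\sum_{t<t'\le n}J(y_t,y_{t'}).$$

Three or more are nonzero with probability at most $(n\beta)^3$, and the two sides always differ by at most $4n^2$. By (2), replacing $\psi$ by $G$ costs at most $\tau$. Finally,

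$$\mathbb E\,G(y)+\sum_t\operatorname{pay}(x_t)=\bar v+\frac{\beta^2}D\sum_{t<t'}J(x_t,x_{t'})-\lambda c_0\ell(x)=\bar v+\lambda Q(x).\qquad∎$$

**Proof of Lemma 5.** (a) An agent who never plays learns nothing, so we may assume that he shirks in a fixed set $T$ of steps. His gain over working is

$$\mathbb E_\nu\Big[f^*\cdot\Big(\prod_{t\in T}(1-\eta d_t)-1\Big)\Big]+\sum_{t\in T}\eta(c_t-\gamma).$$

The first-order terms of the product cancel $\sum\eta c_t$. Since $|T|\eta B\le1$, the higher-order terms total at most $(1+\eta B)^{|T|}-1-|T|\eta B\le(|T|\eta B)^2$. This is at most $|T|\eta\gamma$, so the gain is at most $0$.

(b) Let $\rho_0$ be the plan that always works and reports blank feedback. Let $E$ be the event that the principal ever plays or recommends something other than work. Under $\perp$, she loses at least $1$ on $E$, so $\Pr[E]\le\epsilon$. The runs under $\perp$ and $\rho_0$ coincide until $E$ occurs. Hence $\Pr[E]\le\epsilon$ under $\rho_0$ too, and the agent's two values differ by at most $2H\epsilon$. It follows that

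$$V^{\mathsf A}(\pi,\rho)\le V^{\mathsf A}(\pi,\rho_0)+3H\epsilon\quad\text{for all }\rho.\tag{5}$$

When $\pi$ is fed $y$ and blank reports, let $f(y)$ be the probability that it always watches and pays the bonus $1$. Let $\chi(y)$ be the probability that it ever plays. Then $\mathbb E_\nu\chi\le\epsilon$ and $V^{\mathsf A}(\pi,\rho_0)\le\mathbb E_\nu f+\epsilon$.

The plan that differs from $\rho_0$ only by shirking in step $t$ earns at least $\mathbb E_\nu[f\cdot(1-\eta d_t)]+\eta(c_t-\gamma)$. By (5) and the definition of $c_t$,

$$\mathbb E_\nu[(f^*-f)\,d_t]\le\gamma+4H\epsilon/\eta\le2\gamma .$$

Summing over $t$ gives $\mathbb E_\nu[(f^*-f)\,d]\le2H\gamma$. By (3), we have $(f^*-f)\,d\ge\frac12|f^*-f|$ pointwise. Hence $\mathbb E_\nu|f^*-f|\le4H\gamma$.

Since $\operatorname{err}\le|f^*-f|+\chi$, we obtain $\mathbb E_\nu\operatorname{err}\le5H\gamma=\alpha^2\tau/2$. Moreover, $V^{\mathsf A}(\pi,\rho_0)\le\mathbb E_\nu f^*+5H\gamma\le\bar v+\tau$. The last claim follows from (5), as $3H\epsilon\le\tau$. ∎

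**Proof of Theorem 6.** *Membership.* Unfold the instance into a game tree of exponential size. Both players have perfect recall, so values are bilinear in their sequence-form strategies (Koller et al., 1994). Dualizing the agent's best-response program expresses the $\delta$-IC condition by linear constraints, as in Zhang and Sandholm (2022). Thus $V^*_\delta$ is the value of a linear program of exponential size. This argument also applies with hidden states.

*Hardness.* Take $L\in\mathrm{EXP}$ and an input $I$, and build the instance of Section 3. Note that $\lambda/(4K)=25\tau$. If $k\ge2$ and both players are faithful, every step $2,\dots,n$ is executed. By Lemma 3(a) and (2), we therefore have:

(∗) If one player is loyal, then in each world $k\ge2$ the expected payment from the bet is within $\tau$ of $\lambda\,\mathbb E[Z\mid k]$.

Suppose first that $I\in L$. Let $\pi$ ignore reports and always recommend work. If not alerted, it watches throughout and pays $f^*(y)$. If alerted, it is loyal with a winning strategy and pays no bonus. Then $V^{\mathsf P}(\pi,\perp)=H$ and $V^{\mathsf A}(\pi,\perp)\ge\bar v-\tau$.

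To show that $\pi$ is IC, it suffices to consider deterministic plans. The agent learns nothing before he first plays, so each such plan falls under exactly one of the following cases.

- *Case 1: he never plays.* Lemma 5(a) applies.
- *Case 2: he first plays in a step $t\ge2$.* The principal is not alerted, and his trace is nonzero and not faithful. By Lemma 4 and (1), allowing $\tau$ for shirking rewards, he earns at most $\bar v-\lambda+4\tau<\bar v-\tau$.
- *Case 3: he plays in step 1.* Set aside the entry fee and the shirking rewards. In world 1 we have $Q(x)\le Z$ by (1), so by Lemma 4 he earns at most $\bar v+\lambda\mathbb E[Z\mid k=1]+3\tau$. In a world $k\ge2$, no step $t\le n$ is watched and no bonus is paid, so by (∗) he earns at most $\bar v+\lambda\mathbb E[Z\mid k]+\tau$. By Lemma 3(b), his total is at most
$$\bar v+\lambda\Big(\mathbb EZ-\frac12-\frac1{2K}\Big)+4\tau\le\bar v-21\tau<\bar v-\tau .$$

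Hence $V^*=H$.

Now suppose that $I\notin L$, and assume for contradiction that some $2\epsilon$-IC policy $\pi$ has $V^{\mathsf P}(\pi,\perp)\ge H-\epsilon$. Let the agent be loyal with a winning strategy. We bound his earnings before the entry fee.

In a world $k\ge2$, the bonus and all terms $\operatorname{pay}(x_t)$ are nonnegative. By (∗), he earns at least $\bar v+\lambda\mathbb E[Z\mid k]-\tau$.

In world 1, consider first an ideal run against the principal of Lemma 4. There he earns at least $\bar v+\lambda K-3\tau$. Let $\nu'$ be the law of $y$ in this run. He ignores recommendations and sends blank reports, so we can couple the real run to the ideal one by feeding $y$ to $\pi$. His rewards in the two runs then differ with probability at most $\mathbb E_{\nu'}\operatorname{err}$.

If at most two of $y_1,\dots,y_n$ are nonzero, then

$$\nu(y)\ge\alpha^2(1-N\alpha)\,\nu_{n+1}(y_{n+1})\ge\frac{\alpha^2}2\,\nu'(y).$$

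The remaining vectors have $\nu'$-probability at most $(n\beta)^3\le\tau$. By Lemma 5(b),

$$\mathbb E_{\nu'}\operatorname{err}\le\frac2{\alpha^2}\,\mathbb E_\nu\operatorname{err}+\tau\le2\tau .$$

When the runs differ, he loses at most $1+n\beta+\lambda K\le2$. So in world 1 he earns at least $\bar v+\lambda K-7\tau$.

Averaging over worlds, subtracting the fee, and applying Lemma 3(c), his value is at least

$$\bar v+\lambda\Big(\mathbb EZ-\frac12-\frac1{2K}\Big)-7\tau\ge\bar v+18\tau .$$

This contradicts the bound $\bar v+2\tau$ in Lemma 5(b).

Finally, map the agent's rewards into $[0,1]$ by $r\mapsto(r+1)/2$. The $\epsilon$-IC policies of the new instance are exactly the $2\epsilon$-IC policies of the old one. Thus $I\in L$ gives $V^*=H$, and $I\notin L$ gives $V^*_\epsilon\le H-\epsilon$. The integer $1/\epsilon$ is polynomial in $|I|$. The last assertion of the theorem follows from the time hierarchy theorem. ∎

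**Proof of Corollary 7.** Take the normalized instance above, with its parameters $H$ and $\epsilon$.

(a) Concatenate $R$ copies, multiplying the agent's rewards in copy $j$ by $\zeta^j$, where $\zeta=\epsilon/(2H)$. If $I\in L$, running the policy above independently in each copy is IC and has value $RH$.

Let $I\notin L$, and take any IC policy. It induces a policy $\pi_j$ for a single copy: the principal privately simulates the first $j-1$ copies with a truthful agent, and then acts as in copy $j$. Every deviation against $\pi_j$ is also available in the concatenation. All later copies together are worth at most $2H\zeta^{j+1}=\epsilon\zeta^j$ to the agent. Hence $\pi_j$ is $\epsilon$-IC, and copy $j$ gives the principal at most $H-\epsilon$.

The gap between the two cases is at least $R\epsilon$. For a polynomially large $R$, this exceeds $2(RH)^{1-c}$.

(b) Run the algorithm with accuracy $\epsilon/2$ against a simulated truthful agent. The principal's expected total is at least $H-\epsilon/2$ if $I\in L$, and at most $H-\epsilon$ otherwise. Polynomially many independent simulations distinguish the two cases with high probability. ∎

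### A.2 Omitted Proofs in Section 4

**Proof of Theorem 8.** *Running time.* The agent makes three decisions in a step. By backward induction, the maximum over $\bar\rho$ in (4) is a nested sum of maxima of linear functions of $z$, of polynomial size. Introducing an upper-bound variable for each maximum turns (4) into a linear program. There are $H|S||U|^2$ such programs.

The numbers $\Phi_{h+1}$ occur only in the objective, so optimal vertices have polynomial bit length, uniformly in $h$. The bit length of a common denominator of all values $\Phi_h$ therefore grows by an additive polynomial per step.

*Incentives.* Start from a feasible pair $(s,u)$ in step $h$. Backward induction on (4) gives three conclusions:

- truthful behavior gives the principal $\Phi_h(s,u)$;
- truthful behavior gives the agent at least $u_--(H-h+1)\kappa$;
- no plan gives him more than $u_++(H-h+1)\kappa$, even if he is shown the whole past and the current promise before each step.

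Since initially $u_-=u_+$, the policy is $2H\kappa$-IC, and $2H\kappa=\epsilon$.

*Optimality.* Let $\pi$ be an optimal IC policy. Let $\sigma$ be the history, at the start of a step, of a player whose records are disclosed. Both players know $\sigma$, and the next history $\sigma'$ is determined by $\sigma$ and $m$. We claim that $\pi$ may be assumed to depend on earlier steps only through $\sigma$.

If $\sigma$ is the principal's history, there is nothing to prove. Otherwise, $\sigma$ is the agent's history. By perfect recall, his posterior over her history given $\sigma$ does not depend on his plan. Define $\bar\pi_\sigma$ by averaging her one-step behavior over this posterior, and define it arbitrarily where no plan reaches $\sigma$. The fresh parameter $\theta$ is independent of the past given the public state. So, for every plan, the outcome of the step given $\sigma$ has the same law under $\bar\pi_\sigma$ as under $\pi$. By induction over the steps, replacing $\pi$ by these averages preserves both players' values against every plan. This proves the claim.

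The agent now faces a Markov decision process with states $\sigma$. Let $v_-(\sigma)$ and $v_+(\sigma)$ be his truthful and optimal continuation values. Let $v^{\mathsf P}(\sigma)$ be the principal's continuation value under truthful behavior. Round $v_\pm(\sigma)$ down to $U$ to obtain a promise $u(\sigma)$.

We show by backward induction that $(s,u(\sigma))$ is feasible and that $\Phi_h(s,u(\sigma))\ge v^{\mathsf P}(\sigma)$, where $s$ is the current state in $\sigma$. This is immediate at step $H+1$. At step $h$, use the rule that follows the policy at $\sigma$ and then selects the promise $u(\sigma')$. The Bellman equations give

$$\mathbb E_{z,\perp}[r^{\mathsf A}_h+u_-(\sigma')]\ge v_-(\sigma)-\kappa\ge u_-(\sigma)-\kappa,$$

$$\max_{\bar\rho}\mathbb E_{z,\bar\rho}[r^{\mathsf A}_h+u_+(\sigma')]\le v_+(\sigma)\le u_+(\sigma)+\kappa .$$

By the induction hypothesis, this rule is feasible in (4) and has objective value at least $v^{\mathsf P}(\sigma)$.

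At the empty history, IC gives $v_-=v_+$, and hence $u_-=u_+$. The computed policy therefore has value at least $V^*$. Being $\epsilon$-IC, it has value at most $V^*_\epsilon$, so its value decides the gap problem. ∎
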